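# Full-Parameter Stationarity at Optimal Adapter Rank for Nonconvex Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much rank an adapter needs to make the *full* gradient of a nonconvex loss small. Let the weight matrix have smaller dimension $p$, let the initial loss gap be at most $\Delta$, and let the positive Hessian eigenvalues sum to at most $\Theta$. The answer is $r_\star=\sqrt{\Theta\Delta}/\varepsilon$, up to a factor $\log p$.

With a geometric ladder of weight decays and rank $O(r_\star\log p)$, every second-order stationary point of LoRA that is no worse than the initialization has full gradient of Frobenius norm at most $\varepsilon$. For large $p$ this rank is optimal over all choices of weight decays, including the logarithm. A single weight decay needs rank $\Omega(r_\star p^{1/4})$.

At the same rank, a randomized exploration rule attains the iteration and sample complexity of full-parameter SGD, without merging into the pretrained weights. In the worst case, no update of rank below $r_\star/6$ is $\varepsilon$-stationary.

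## 1 Introduction

Fine-tuning a pretrained matrix $W_0\in\mathbb R^{m\times n}$ means solving
$$\min_X\ \ell(W_0+X). \tag{1}$$
LoRA (Hu et al., 2022) restricts the update to $X=AB^\top$ with $r\ll p:=\min\{m,n\}$ columns. It was motivated by the low intrinsic dimension of fine-tuning tasks (Li et al., 2018; Aghajanyan et al., 2021). However, the gradients in $A$ and $B$ can vanish while $\nabla\ell$ remains large.

Lou, Ye and Chen (2025) address this gap with Parameter-Efficient Subspace Optimization (PESO). Their method alternates *exploitation* of the current adapter with *exploration*, which merges the adapter into the weights and restarts it from a truncated SVD of the full gradient. After $S$ restarts, they bound the smallest value of $\mathbb E\|\nabla\ell\|_F^2$ by $O((p/r)/\sqrt S)$.

That guarantee leaves much unexplained. It loses a factor $p/r$ and assumes that the bias of the truncated SVD is summable. The accumulated update can have rank $rS$. Exploitation enters the proof only as an error term, and intrinsic dimension does not enter at all. This leads to the following question.

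> *For a nonconvex loss of low intrinsic dimension, what is the smallest rank at which a single adapter has the convergence guarantees of full fine-tuning?*

**Contributions.** We answer this question at three levels.

**I. Perspective Level.** We measure intrinsic dimension by the total positive curvature $\Theta$ of the loss. The Hessian may be indefinite, may have full rank, and may have eigenvectors that change from point to point. An adapter of rank $r$ then feels this curvature only through $\Theta/r^2$, up to logarithms.

**II. Theoretical Level.** Exploitation alone gives full-parameter stationarity at rank $O(r_\star\log p)$, if the weight decay varies geometrically across columns (Theorem 4.1). Theorem 4.3 shows that this rank is optimal and that the variation is necessary.

**III. Algorithmic Level.** We replace truncation by an unbiased rounding that reuses the columns of the adapter. This removes the factor $p/r$, the bias assumption and the need to merge (Theorem 4.4). It also compresses any full update $V$ to rank $r$ at an expected cost $O(\Theta\|V\|_F^2/r^2)$ in the loss, which is optimal (Theorem 4.5).

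**Related Work.** GaLore (Zhao et al., 2024) and its randomized relatives (He et al., 2024; Malinovsky et al., 2024) accumulate updates from changing subspaces. As with PESO, their general nonconvex guarantees depend polynomially on $p/r$, and the total update need not have low rank.

The closest fixed-rank results rest on Barvinok–Pataki dimension counting. Jang, Lee and Ryu (2024) exclude spurious local minima for linearized networks when $r^2$ exceeds a multiple of the number of training outputs. Nguyen-Chi et al. (2026) remove the linearization. They obtain low-rank minimizers, and generically rank-deficient stationary points, when the loss factors through a linear map of small rank. Our bounds need no such factorization, and they weight each direction by its curvature. Kim, Kim and Ryu (2025) study the LoRA landscape under restricted strong convexity.

Several of our tools come from earlier work:

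- Malladi et al. (2023) use the effective rank of the Hessian to analyze zeroth-order fine-tuning.
- Mei et al. (2017) average a second-order condition over test directions in low-rank semidefinite programming.
- Bao et al. (2020) use column-dependent weight decay in linear autoencoders.
- Ollivier, Tallec and Charpiat (2015) and Benzing et al. (2019) develop unbiased rank reduction.
- Meyer et al. (2021) gain a second factor of $1/r$ in variance by treating the leading directions separately.

## 2 A Framework From Curvature

We write $\|\cdot\|_F$, $\|\cdot\|$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms. Singular values $\sigma_i$ are in nonincreasing order and equal zero for $i>p$. The Hessian $H=\nabla^2\ell(W)$ is a symmetric operator on $\mathbb R^{m\times n}$, with positive part $H_+$.

For every linear map $\Gamma$ from a Euclidean space into $\mathbb R^{m\times n}$,
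$$\operatorname{tr}(H\Gamma\Gamma^\top)\le\operatorname{tr}(H_+\Gamma\Gamma^\top)\le\|\Gamma\|^2\operatorname{tr}H_+ . \tag{2}$$
This bound does not grow with the number of directions in $\Gamma$.

An adapter sees the full gradient at second order. Let $W=W_0+AB^\top$ and $\dot X=\dot AB^\top+A\dot B^\top$. Then
$$\frac{d^2}{dt^2}\Big|_{t=0}\ell\big(W_0+(A+t\dot A)(B+t\dot B)^\top\big)=\langle\dot X,H\dot X\rangle+2\langle\nabla\ell(W),\dot A\dot B^\top\rangle . \tag{3}$$

Both of our methods rest on the same observation. Among $2k$ columns there are $k$ orthogonal combinations on which the factors are small, which saves a factor $k$ in the Hessian term. Each combination earns the same gain from the gradient term, while by (2) they share one curvature budget. This saves a second factor $k$.

To handle singular values of different sizes, we use
$$J:=\lfloor\log_2p\rfloor+1$$
groups of $2k$ columns. The total rank is $r=2kJ$.

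## 3 Two Algorithms From the Framework

### 3.1 Exploitation via a Weight-Decay Ladder

Let $a_c,b_c$ be the columns of $A,B$. For positive weights $\tau_c$, define
$$f(A,B)=\ell(W_0+AB^\top)+\mathcal R(A,B),\qquad \mathcal R(A,B)=\frac12\sum_{c=1}^r\tau_c\big(\|a_c\|^2+\|b_c\|^2\big). \tag{4}$$

The **ladder** gives every column of group $j\in\{0,\dots,J-1\}$ the weight
$$\tau^{(j)}=\frac{\varepsilon}{10}\,2^{-j/2}.$$
The first method is ordinary training of $f$, using only adapter gradients.

After rescaling columns, this is the parameterization $U\operatorname{diag}(\xi)V^\top$ of PESO-LoRA-T with a common weight decay $\lambda$ and with $\xi_c=\lambda/\tau_c$ frozen.

### 3.2 Exploration via Unbiased Rounding

We define a random matrix $\operatorname{Round}_k(Y)$ of rank at most $2k$. If $\operatorname{rank}Y\le2k$, it equals $Y$. Otherwise, take an SVD
$$Y=U\operatorname{diag}(S_0,S_1,D)\,Q^\top,$$
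where $S_0$ holds the $k$ largest singular values, $S_1$ the next $k$, and $D$ the rest. Draw $\Xi\in\mathbb R^{(p-2k)\times k}$ with independent entries uniform on $[-\sqrt3,\sqrt3]$, and set
$$E=\begin{bmatrix}S_1^{1/2}\\ k^{-1/2}D^{1/2}\Xi\end{bmatrix},\qquad \operatorname{Round}_k(Y)=U\operatorname{diag}(S_0,EE^\top)\,Q^\top . \tag{5}$$

For a matrix with SVD $V=\sum_i\sigma_iu_iv_i^\top$, define its **bands** by
$$V_j=\sum_{2^j\le i<2^{j+1}}\sigma_iu_iv_i^\top,\qquad j=0,\dots,J-1 .$$
All SVDs are chosen by a fixed measurable rule.

> **Algorithm 1: PESO with unbiased rounding**
>
> **Require:** $W_0$, width $k$, step size $\eta$, horizon $T$, restart period $K$.
>
> Set $\tilde W\leftarrow W_0$ and $X_0,\dots,X_{J-1}\leftarrow0$. For $t=0,\dots,T-1$:
>
> 1. Compute a stochastic gradient $\tilde G_t$ at $W_t=\tilde W+\sum_jX_j$.
> 2. Split $V=-\eta\tilde G_t$ into bands.
> 3. Set $X_j\leftarrow\operatorname{Round}_k(X_j+V_j)$, independently for each $j$.
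> 4. If $K$ divides $t+1$ and $t+1<T$, add $\sum_jX_j$ to $\tilde W$ and reset every $X_j$ to zero.

When $K=T$, nothing is merged. The only state carried between iterations is then an adapter of rank at most $2kJ$.

## 4 Convergence Analysis

**Assumption 1.** The loss $\ell$ is $C^2$, and $\ell(W_0)-\inf\ell\le\Delta$.

**Assumption 2.** For every $W$, $\operatorname{tr}(\nabla^2\ell(W))_+\le\Theta$.

**Assumption 3** (used only in Theorem 4.4). The gradient $\nabla\ell$ is $L$-Lipschitz. Given the past, $\tilde G_t$ has mean $\nabla\ell(W_t)$ and satisfies $\mathbb E\|\tilde G_t-\nabla\ell(W_t)\|_F^2\le\nu^2$.

*Remark.* The ratio $\Theta/L$ is an effective dimension. An $L$-smooth loss that depends on $d$ linear features satisfies Assumption 2 with $\Theta=Ld$.

For a nonconvex example, take $\ell(W)=\mathbb E\,h(y\,a^\top\phi(Wx))$ with $y=\pm1$, where $h$ and the entrywise activation $\phi$ have first two derivatives bounded by one. For each sample, the Hessian is the tensor product of $xx^\top$ with a rank-one matrix plus a diagonal matrix. One can therefore take $\Theta=(\|a\|_2^2+\|a\|_1)\mathbb E\|x\|^2$, whatever the number of samples.

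Several layers can be treated as the diagonal blocks of one matrix. Each block of a rank-$r$ update has rank at most $r$.

Throughout, $\Theta,\Delta,\varepsilon>0$ and
$$r_\star:=\frac{\sqrt{\Theta\Delta}}{\varepsilon},\qquad k_\star:=\lceil27r_\star\rceil .$$

**Theorem 4.1 (Exploitation suffices).** *Under Assumptions 1–2, use the ladder with $k\ge k_\star$. If*
$$f(A,B)\le\ell(W_0)+\Delta\qquad\text{and}\qquad\nabla^2f(A,B)\succeq-\nabla^2\mathcal R,$$
*then*
$$\|\nabla\ell(W_0+AB^\top)\|_F\le\varepsilon .$$
*Assumption 2 is needed only at the point $W_0+AB^\top$.*

The Hessian condition holds at every second-order stationary point, meaning a point where $\nabla f=0$ and $\nabla^2f\succeq0$. In the rescaled coordinates of Section 3.1, it reads $\nabla^2f\succeq-\lambda I$.

**Corollary 4.2.** *Suppose in addition that $\ell$ is real analytic. Draw the initial factors from a density supported in $\{f\le\ell(W_0)+\Delta\}$. For every sufficiently small constant step size, gradient descent on $f$ converges almost surely to factors satisfying $\|\nabla\ell(W_0+AB^\top)\|_F\le\varepsilon$.*

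**Theorem 4.3 (Lower bounds).** *Let $r_\star\ge8$.*

*(a) If $r_\star\le2p$, some convex quadratic satisfying Assumptions 1–2 has $\|\nabla\ell(W_0+X)\|_F\ge2\varepsilon$ whenever $\operatorname{rank}X\le r_\star/6$. Its gradient is $(8\varepsilon^2/\Delta)$-Lipschitz.*

*(b) Fix any positive weights $\tau_1,\dots,\tau_r$, where $r\le p/2$ and*
$$r\le\frac{r_\star}{28}\Big\lfloor\log_4\frac{p}{2r_\star}\Big\rfloor .$$
*For some convex quadratic satisfying Assumptions 1–2, the objective (4) has a second-order stationary point with $f\le\ell(W_0)$ and $\|\nabla\ell\|_F\ge2\varepsilon$.*

*(c) If all weights are equal, the conclusion of (b) holds whenever $r\le p/2$ and $r\le r_\star\lfloor p/2\rfloor^{1/4}/8$.*

Thus, for $p\ge r_\star^2\ge64$, the rank in Theorem 4.1 is optimal up to an absolute constant. The next result shows that exploration achieves the speed of full fine-tuning at this rank.

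**Theorem 4.4 (The rate of full-parameter SGD).** *Under Assumptions 1–3, let $k,K\ge1$ and $\bar L:=L+70\,\Theta K/k^2$. For $\eta\le1/\bar L$, Algorithm 1 satisfies*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla\ell(W_t)\|_F^2\le\frac{2\Delta}{\eta T}+\bar L\eta\nu^2 . \tag{6}$$
*In particular, let $\varepsilon^2\le2LΔ$ and choose*
$$k=k_\star,\qquad \eta=\frac1{2L},\qquad K=T=\Big\lceil\frac{8L\Delta}{\varepsilon^2}\Big\rceil,$$
*with minibatches of size $\max\{1,\lceil2\nu^2/\varepsilon^2\rceil\}$. Then the left side of (6) is at most $\varepsilon^2$, and every iterate has $\operatorname{rank}(W_t-W_0)\le2Jk_\star$. The number of samples is*
$$O\Big(\frac{L\Delta}{\varepsilon^2}+\frac{L\Delta\nu^2}{\varepsilon^4}\Big).$$

Inequality (6) is the bound of Ghadimi and Lan (2013) for unconstrained SGD, with $L$ replaced by $\bar L$. With $d=\Theta/L$, it says that $T$ full-parameter steps fit into one adapter of rank $O(\lceil\sqrt{dT}\rceil J)$.

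The last result compares loss values with those of arbitrary full updates.

**Theorem 4.5 (Optimality).** *Suppose Assumptions 1–2 hold.*

*(a) Some $W$ with $\operatorname{rank}(W-W_0)\le2Jk_\star$ satisfies*
$$\ell(W)\le\ell(W')+\varepsilon\|W'-W\|_F\qquad\text{for every }W'\in\mathbb R^{m\times n}.$$

*(b) Given $V$ and $k$, and without access to $\ell$, one can sample $Z$ of rank at most $2k$ such that*
$$\mathbb E\,\ell(W_0+Z)\le\ell(W_0+V)+240\,\Theta\|V\|_F^2/k^2 .$$
*If $4k\le p$, the constant cannot be replaced by one below $1/64$.*

Part (a) is a low-rank form of Ekeland's variational principle.

## 5 Conclusions and Limitations

The total positive curvature of the loss determines the adapter rank needed for full-parameter stationarity. Exploitation reaches this guarantee when its weight decays cover all scales. Randomized exploration reaches it at the rate of SGD.

The results have several limitations:

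- Corollary 4.2 uses only adapter gradients, but it is asymptotic.
- Algorithm 1 forms a dense gradient and computes SVDs at every step. It saves stored state and adapter size, but not time per step.
- The logarithm is necessary in Theorem 4.1. We do not know whether it is necessary in Theorems 4.4 and 4.5(a).
- Theorem 4.3(b,c) exhibits bad stationary points. It does not show that training reaches them.

The constants are not optimized, and we report no experiments.

## References

- Absil, Mahony and Andrews (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*
- Aghajanyan, Gupta and Zettlemoyer (2021). Intrinsic dimensionality explains the effectiveness of language model fine-tuning. *ACL.*
- Bao, Lucas, Sachdeva and Grosse (2020). Regularized linear autoencoders recover the principal components, eventually. *NeurIPS.*
- Benzing, Gauy, Mujika, Martinsson and Steger (2019). Optimal Kronecker-sum approximation of real time recurrent learning. *ICML.*
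- Ghadimi and Lan (2013). Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*
- Halko, Martinsson and Tropp (2011). Finding structure with randomness. *SIAM Review.*
- He et al. (2024). Subspace optimization for large language models with convergence guarantees. Preprint.
- Hu et al. (2022). LoRA: Low-rank adaptation of large language models. *ICLR.*
- Jang, Lee and Ryu (2024). LoRA training in the NTK regime has no spurious local minima. *ICML.*
- Kim, Kim and Ryu (2025). LoRA training provably converges to a low-rank global minimum or it fails loudly. *ICML.*
- Lee, Panageas, Piliouras, Simchowitz, Jordan and Recht (2019). First-order methods almost always avoid strict saddle points. *Math. Program.*
- Li, Farkhoor, Liu and Yosinski (2018). Measuring the intrinsic dimension of objective landscapes. *ICLR.*
- Lou, Ye and Chen (2025). Parameter-efficient subspace optimization for LLM fine-tuning. arXiv:2512.02216.
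- Malinovsky et al. (2024). Randomized asymmetric chain of LoRA. Preprint.
- Malladi et al. (2023). Fine-tuning language models with just forward passes. *NeurIPS.*
- Mei, Misiakiewicz, Montanari and Oliveira (2017). Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. *COLT.*
- Meyer, Musco, Musco and Woodruff (2021). Hutch++: Optimal stochastic trace estimation. *SOSA.*
- Nguyen-Chi, Nguyen, Nguyen-Cung and Nguyen (2026). How finite-rank bottlenecks shape the low-rank adaptation landscape. arXiv:2610.23343.
- Ollivier, Tallec and Charpiat (2015). Training recurrent networks online without backtracking. Preprint.
- Pisier (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.
- Zhao et al. (2024). GaLore: Memory-efficient LLM training by gradient low-rank projection. *ICML.*

## A Synthetic Examples: Proof of Theorem 4.3

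### A.1 No low-rank point is stationary

We restrict the synthetic example of Lou, Ye and Chen to a block. Let $X_{[q]}$ be the leading $q\times q$ block of $X$, and put
$$\ell(W_0+X)=\frac\mu2\|X_{[q]}-aI_q\|_F^2,\qquad\mu=\Theta/q^2 .$$
The Hessian has trace $\Theta$. By the Eckart–Young theorem,
$$\operatorname{rank}X\le q/2\quad\Longrightarrow\quad\ell(W_0+X)\ge\mu a^2q/4=\ell(W_0)/2 . \tag{7}$$

Take $q=\lfloor r_\star/2\rfloor\ge3r_\star/8$, and choose $a$ so that $\ell(W_0)=\Delta$. Then $4\varepsilon^2/\Delta\le\mu\le8\varepsilon^2/\Delta$. If $\operatorname{rank}X\le r_\star/6\le q/2$, then
$$\|\nabla\ell\|_F^2=2\mu\ell\ge\mu\Delta\ge4\varepsilon^2 .$$
This proves (a).

### A.2 Every scale needs its own columns

**Construction.** Put $\gamma=2\varepsilon$ and $\delta=\Delta/2$. For a positive integer $h\le p/2$, to be chosen below, define
$$s=\gamma/\sqrt h,\qquad I=\{r+1,\dots,r+h\},\qquad\mathcal C=\{c\le r:\tau_c<s\}.$$
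For $c\in\mathcal C$, set
$$\theta_c=\sqrt{\tau_c/s}<1,\qquad w=\sum_{c\in\mathcal C}\theta_c,\qquad S_c=\frac{\delta}{sw\theta_c}.$$
If $\mathcal C$ is empty, then $w=0$.

Let $a_c=\sqrt{S_c}\,e_c$ and $b_c=\sqrt{S_c}\,e_c$ for $c\in\mathcal C$, and let all other columns vanish. Then $\bar X=AB^\top$ is diagonal. Let $G=-\operatorname{diag}(g)$, where $g_c=\tau_c$ on $\mathcal C$, $g_i=s$ on $I$, and $g$ vanishes elsewhere.

Define nonnegative off-diagonal coefficients by
$$\mu_{ic}=\mu_{ci}=\frac{s}{S_c}\quad(i\in I,\ c\in\mathcal C),\qquad \mu_{cc'}=\frac{\tau_{c'}-\tau_c}{S_c-S_{c'}}\quad(c,c'\in\mathcal C,\ \tau_c\ne\tau_{c'}).$$
All other coefficients are zero. The loss is the nonnegative convex quadratic
$$\ell(W_0+X)=\frac1{2\delta}\big(\delta+\langle G,X-\bar X\rangle\big)^2+\frac12\sum_{u\ne v}\mu_{uv}X_{uv}^2 .$$
Its gradient at $W_0+\bar X$ is $G$, and $\|G\|_F\ge\gamma$.

If $\mathcal C\ne\emptyset$, then $\mathcal R=-\langle G,\bar X\rangle=\sum_c\tau_cS_c=\delta$. Hence $\ell(W_0)=2\delta=\Delta$ and $f(A,B)=3\delta/2$. If $\mathcal C=\emptyset$, then $f(A,B)=\ell(W_0)=\delta/2$. In both cases, Assumption 1 holds and $f(A,B)\le\ell(W_0)$.

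**Stationarity.** For every $c$, we have $Gb_c+\tau_ca_c=0$ and $G^\top a_c+\tau_cb_c=0$. Thus $\nabla f=0$.

Perturb the columns in directions $(x_c,y_c)$, so that $\dot X=\sum_{c\in\mathcal C}\sqrt{S_c}(x_ce_c^\top+e_cy_c^\top)$. By (3) and $2xy\le x^2+y^2$, the second derivative of $f$ is at least
$$\sum_{u\ne v}\mu_{uv}\dot X_{uv}^2+\sum_{c\le r}\sum_{u\le p}(\tau_c-g_u)\big(x_c(u)^2+y_c(u)^2\big).$$
A coefficient $\tau_c-g_u$ can be negative only if $c\in\mathcal C$, and only in two cases.

In the first case, $u\in I$. The negative term is covered by
$$\mu_{uc}\dot X_{uc}^2+\mu_{cu}\dot X_{cu}^2=s\big(x_c(u)^2+y_c(u)^2\big).$$

In the second case, $u=c'\in\mathcal C$ and $\tau_{c'}>\tau_c$. We use the identity
$$\mu_{cc'}\big(\sqrt{S_c}\,x+\sqrt{S_{c'}}\,y\big)^2+(\tau_{c'}-\tau_c)(y^2-x^2)=\mu_{cc'}\big(\sqrt{S_{c'}}\,x+\sqrt{S_c}\,y\big)^2 .$$
Apply it to $\dot X_{c'c}$ with $(x,y)=(x_c(c'),y_{c'}(c))$, and to $\dot X_{cc'}$ with $(x,y)=(y_c(c'),x_{c'}(c))$.

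No term is used twice, so $\nabla^2f\succeq0$.

**Curvature.** We have $\mu_{ic}=s^2w\theta_c/\delta$. For distinct weights, $\mu_{cc'}=s^2w\theta_c\theta_{c'}(\theta_c+\theta_{c'})/\delta$. Summing gives
$$\operatorname{tr}\nabla^2\ell\le\frac1\delta\Big(\gamma^2+\sum_{c\in\mathcal C}\tau_c^2+2\gamma^2w^2+2\gamma^2\frac{w^3}{h}\Big), \tag{8}$$
and the last term is absent when all weights are equal.

We will choose $h$ so that $w\le r_\star/8$ and the trace is at most $\gamma^2(2+4w^2)/\delta$. Assumption 2 then follows from $r_\star\ge8$:
$$\frac{\gamma^2(2+4w^2)}{\delta}=\frac{\varepsilon^2}{\Delta}(16+32w^2)\le\frac{\varepsilon^2r_\star^2}{\Delta}=\Theta .$$

**Choice of $h$ for (b).** Consider the powers of four in $[r_\star,p/2]$. There are at least $J'=\lfloor\log_4(p/(2r_\star))\rfloor$ of them. Consecutive values of $s$ differ by a factor of two. So each column contributes at most $(1-2^{-1/2})^{-1}<3.5$ to the sum of $w$ over these choices.

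Some choice therefore has $w\le3.5r/J'\le r_\star/8\le h$. For this choice, $\sum_{\mathcal C}\tau_c^2\le s^2w\le\gamma^2$ and $w^3/h\le w^2$, so (8) gives the required bound.

**Choice of $h$ for (c).** Let $\tau$ be the common weight and $h_0=\lfloor p/2\rfloor$. If $\tau\ge\gamma/\sqrt{h_0}$, take $h=h_0$, so that $\mathcal C$ is empty. Otherwise take $h=1$. Then
$$w=r\sqrt{\tau/\gamma}\le rh_0^{-1/4}\le r_\star/8,\qquad r\tau^2\le\gamma^2 .$$
In both cases, (8) without its last term gives the required bound. ∎

## B Asymptotic Convergence

### B.1 Proof of Theorem 4.1

Let $\nabla\ell(W_0+AB^\top)=\sum_{i\le p}\sigma_iu_iv_i^\top$ be an SVD, and let $H$ be the Hessian of $\ell$ at this point. The bound on $f$ and Assumption 1 give $\mathcal R(A,B)\le2\Delta$. Put $t_j=2\tau^{(j)}$, so that $t_0=\varepsilon/5$.

**One group.** Let $A_j,B_j$ be the factors of group $j$, and let $M_j=\|A_j\|_F^2+\|B_j\|_F^2$. Stack $A_j$ on top of $B_j$. The $(k+1)$st squared singular value of this matrix is at most $M_j/k$. Hence there is $Z=[z_1,\dots,z_k]\in\mathbb R^{2k\times k}$ with orthonormal columns such that
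$$\|A_jZ\|,\ \|B_jZ\|\le\sqrt{M_j/k}.$$

Perturb only this group, in the direction $\dot A_j=u_iz_l^\top$, $\dot B_j=-v_iz_l^\top$. The first-order change in the product is
$$D_{il}=u_i(B_jz_l)^\top-(A_jz_l)v_i^\top,$$
and the second derivative of $\mathcal R$ is $t_j$. By (3), the hypothesis $\nabla^2(f+\mathcal R)\succeq0$ gives
$$\langle D_{il},HD_{il}\rangle-2\sigma_i+2t_j\ge0 .$$
It follows that $2(\sigma_i-t_j)_+\le\langle D_{il},H_+D_{il}\rangle$.

Let $U=[u_i]$ and $V=[v_i]$. The linear map
$$\Gamma:\ C\mapsto\sum_{i,l}C_{il}D_{il}=UC(B_jZ)^\top-(A_jZ)C^\top V^\top$$
has norm at most $2\sqrt{M_j/k}$. Summing over $i\le p$ and $l\le k$, and applying (2), we obtain
$$\sum_i(\sigma_i-t_j)_+\le\frac{2\Theta M_j}{k^2}. \tag{9}$$

**All groups.** Multiply (9) by $t_j$ and sum over $j$. Since $\sum_jt_jM_j=4\mathcal R\le8\Delta$,
$$\sum_i\sum_jt_j(\sigma_i-t_j)_+\le\frac{16\Theta\Delta}{k^2}\le\frac{16\varepsilon^2}{729}\le t_0^2 . \tag{10}$$

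We split the singular values into three classes.

- **Small: $\sigma_i\le2t_{J-1}$.** Since $2^{J-1}>p/2$, their squares sum to at most $4pt_{J-1}^2\le8t_0^2$.
- **Intermediate: $2t_{J-1}<\sigma_i\le2t_0$.** For some $j$, we have $2t_j<\sigma_i\le2\sqrt2\,t_j$, and then $t_j(\sigma_i-t_j)\ge\sigma_i^2/5$. By (10), their squares sum to at most $5t_0^2$.
- **Large: $\sigma_i>2t_0$.** Here $t_0(\sigma_i-t_0)\ge t_0\sigma_i/2$. By (10), these values sum to at most $2t_0$, so their squares sum to at most $4t_0^2$.

Therefore $\|\nabla\ell\|_F^2\le17t_0^2\le\varepsilon^2$. ∎

### B.2 Proof of Corollary 4.2

We use two published results.

1. Let $f$ be real analytic, and let a bounded sequence satisfy $f(x_t)-f(x_{t+1})\ge c\|\nabla f(x_t)\|\|x_{t+1}-x_t\|$ for some $c>0$. Suppose $x_{t+1}=x_t$ whenever $f(x_{t+1})=f(x_t)$. Then the sequence converges (Absil, Mahony and Andrews, 2005).
2. Run gradient descent with step size below $1/M$ on a $C^2$ function with $M$-Lipschitz gradient. The initial points from which it converges to a critical point with a negative Hessian eigenvalue form a null set (Lee et al., 2019).

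The set $\mathcal S=\{f\le\ell(W_0)+\Delta\}$ is compact. Multiply $f$ by a smooth, compactly supported cutoff that equals one on the unit neighborhood of $\mathcal S$. The product has an $M$-Lipschitz gradient for some $M$.

Take a step size $\alpha<1/M$ with $\alpha\max_{\mathcal S}\|\nabla f\|<1$. A step from $\mathcal S$ stays in that neighborhood and decreases $f$ by at least $\alpha\|\nabla f\|^2/2$. The iterates therefore remain in $\mathcal S$, and their gradients tend to zero.

By the first result, the iterates converge. By the second, their limit almost surely has $\nabla^2f\succeq0$. Theorem 4.1 applies to this limit. ∎

## C Non-asymptotic Rate: Proofs of Theorems 4.4 and 4.5

Rounding can move the weights a long way in Frobenius norm, so a Taylor expansion at one point is not enough. We first prove an inequality that allows the Hessian to change along the way. We then apply it to one rounding, to one iteration, and finally to the whole run.

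The first proof uses the Brownian interpolation from Maurey's proof of Gaussian concentration (see Pisier, 1986).

**Lemma C.1.** *Let $F:\mathbb R^q\to\mathbb R^{m\times n}$ be smooth and bounded, with bounded derivatives. Let $g$ be a standard Gaussian vector. Under Assumption 2,*
$$\mathbb E\,\ell(F(g))\le\ell(\mathbb EF(g))+\frac\Theta2\,\mathbb E\|F'(g)\|^2,$$
*where $\|F'\|$ is the operator norm of the Jacobian.*

*Proof.* Let $\beta$ be a standard Brownian motion with filtration $(\mathcal F_t)$. The martingale $M_t=\mathbb E[F(\beta_1)\mid\mathcal F_t]$ is bounded and satisfies $dM_t=\Gamma_t\,d\beta_t$, where $\Gamma_t=\mathbb E[F'(\beta_1)\mid\mathcal F_t]$. Itô's formula and (2) give
$$\mathbb E\ell(M_1)-\ell(M_0)=\frac12\int_0^1\mathbb E\operatorname{tr}\big(\nabla^2\ell(M_t)\Gamma_t\Gamma_t^\top\big)\,dt\le\frac\Theta2\int_0^1\mathbb E\|\Gamma_t\|^2dt .$$
By Jensen's inequality, $\mathbb E\|\Gamma_t\|^2\le\mathbb E\|F'(g)\|^2$. ∎

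**Lemma C.2 (One rounding).** *Let $\operatorname{rank}X\le2k$, $Y=X+V$ and $X'=\operatorname{Round}_k(Y)$. Then $\mathbb EX'=Y$, and always*
$$\|X'\|_*\le\|X\|_*+3\|V\|_* .$$
*Under Assumption 2, for every fixed $W$,*
$$\mathbb E\,\ell(W+X')\le\ell(W+Y)+\frac{16\,\Theta\,\|V\|\,\|Y\|_*}{k^2}.$$

*Proof.* We may assume $\operatorname{rank}Y>2k$, and we use the notation of (5). Since $\mathbb E\Xi=0$ and $\mathbb E\Xi\Xi^\top=kI$, the rounding is unbiased.

Weyl's inequality gives $\sigma_{2k+i}(Y)\le\sigma_i(V)$. Thus $\|D\|\le\|V\|$ and $\operatorname{tr}D\le\|V\|_*$. Every entry of $\Xi$ has square at most three, so
$$\|X'\|_*=\operatorname{tr}S_0+\|E\|_F^2\le\|Y\|_*+2\operatorname{tr}D\le\|X\|_*+3\|V\|_* .$$

For the loss bound, write $\Xi=\varphi(g)$ entrywise. Here $g$ is a standard Gaussian matrix, $\varphi=\sqrt3(2\Phi-1)$, and $\Phi$ is the normal distribution function. The function $\varphi$ is odd, and $0\le\varphi'\le\sqrt{6/\pi}<\sqrt2$.

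A change $dg$ gives $\|dE\|_F\le\sqrt{2\|D\|/k}\,\|dg\|_F$ and $\|d(EE^\top)\|_F\le2\|E\|\|dE\|_F$. The map $F(g)=W+X'$ therefore satisfies
$$\|F'(g)\|^2\le\frac{8\|V\|}{k}\|E\|^2 . \tag{11}$$

It remains to bound $\mathbb E\|E\|^2$. Condition on the absolute values of the entries of $g$. The expectation over signs of $\|D^{1/2}\Xi\|^2$ is convex and even in the magnitude of each entry, hence nondecreasing in it. Since $|\varphi(x)|\le\sqrt2|x|$,
$$\mathbb E\|D^{1/2}\Xi\|^2\le2\,\mathbb E\|D^{1/2}g\|^2 .$$

The Chevet–Gordon inequality (Halko, Martinsson and Tropp, 2011, Proposition 10.1) states that $\mathbb E\|Cg\|\le\|C\|_F+\sqrt k\,\|C\|$ for a fixed matrix $C$ and a standard Gaussian matrix $g$ with $k$ columns. The Gaussian Poincaré inequality gives $\operatorname{Var}\|Cg\|\le\|C\|^2$. Hence
$$\mathbb E\|D^{1/2}\Xi\|^2\le2\Big[\big(\sqrt{\operatorname{tr}D}+\sqrt{k\|D\|}\big)^2+\|D\|\Big]\le4\operatorname{tr}D+6k\|D\| .$$

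Finally, $k\|S_1\|\le\operatorname{tr}S_0$ and $k\|D\|\le\operatorname{tr}S_1\le\operatorname{tr}S_0$. Therefore
$$k\,\mathbb E\|E\|^2\le k\|S_1\|+4\operatorname{tr}D+6k\|D\|\le4\|Y\|_* .$$
Combining this with (11) and Lemma C.1 proves the claim. ∎

The bands of any matrix $V$ satisfy
$$\sum_j2^{-j}\|V_j\|_*^2\le\|V\|_F^2,\qquad\sum_j2^j\|V_j\|^2\le2\|V\|_F^2 . \tag{12}$$
The first inequality holds because $\operatorname{rank}V_j\le2^j$. The second holds because $2^j\sigma_{2^j}^2\le2\sum_{2^{j-1}<i\le2^j}\sigma_i^2$ for $j\ge1$.

Call $\mathbf X=(X_0,\dots,X_{J-1})$ a *state* if every $X_j$ has rank at most $2k$, and define
$$N(\mathbf X)=\Big(\sum_j2^{-j}\|X_j\|_*^2\Big)^{1/2}.$$

**Lemma C.3 (One iteration).** *Let $\mathbf X$ be a state, let $W=\tilde W+\sum_jX_j$, and let $V$ be any matrix. Set $X_j'=\operatorname{Round}_k(X_j+V_j)$ independently, and $W'=\tilde W+\sum_jX_j'$. Then always $N(\mathbf X')\le N(\mathbf X)+3\|V\|_F$. Under Assumption 2,*
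$$\mathbb E\,\ell(W')\le\ell(W+V)+\frac{23\,\Theta}{k^2}\|V\|_F\big(N(\mathbf X)+\|V\|_F\big).$$

*Proof.* The first claim follows from Lemma C.2, the triangle inequality and (12).

For the second, round one group at a time and apply Lemma C.2 conditionally on the earlier roundings. The expected loss increases by at most
$$\frac{16\Theta}{k^2}\sum_j\big(2^{j/2}\|V_j\|\big)\big(2^{-j/2}\|X_j+V_j\|_*\big).$$
By Cauchy–Schwarz and (12), the sum is at most $\sqrt2\|V\|_F(N(\mathbf X)+\|V\|_F)$. Since $16\sqrt2<23$, the claim follows. ∎

**Proof of Theorem 4.4.** Let $v_t=\eta\|\tilde G_t\|_F$, and let $N_t$ be the value of $N$ before iteration $t$. By Assumption 3, Lemma C.3 and induction, these quantities and the iterates are square integrable.

Each restart cycle begins with $N=0$ and has at most $K$ iterations. Within a cycle, Lemma C.3 gives $N_t\le3\sum_{s<t}v_s$. With all sums restricted to that cycle,
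$$\sum_tv_t(N_t+v_t)\le\frac32\Big(\sum_tv_t\Big)^2\le\frac{3K}2\sum_tv_t^2 .$$

By smoothness,
$$\ell(W_t-\eta\tilde G_t)\le\ell(W_t)-\eta\langle\nabla\ell(W_t),\tilde G_t\rangle+\frac L2v_t^2 .$$
Apply Lemma C.3 conditionally on the past and on $\tilde G_t$, and sum over all iterations. Since $23\cdot\frac32\le35$,
$$-\Delta\le\mathbb E\ell(W_T)-\ell(W_0)\le-\eta\sum_{t<T}\mathbb E\|\nabla\ell(W_t)\|_F^2+\frac{\bar L}2\sum_{t<T}\mathbb Ev_t^2 .$$
Now $\mathbb Ev_t^2\le\eta^2(\mathbb E\|\nabla\ell(W_t)\|_F^2+\nu^2)$ and $\bar L\eta\le1$. Rearranging gives (6).

For the stated parameters, $T\le10L\Delta/\varepsilon^2$. Hence $70\Theta T/k_\star^2\le700L/729$, and so $\bar L\le2L$. Minibatching reduces the variance to at most $\varepsilon^2/2$. Each term on the right of (6) is then at most $\varepsilon^2/2$. No merge occurs, so every update has rank at most $2Jk_\star$. ∎

**Proof of Theorem 4.5(a).** Take $k=k_\star$, and minimize
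$$\Psi(\mathbf X)=\ell\Big(W_0+\sum_jX_j\Big)+\frac\varepsilon6N(\mathbf X)$$
over all states. The set of states is closed and $\Psi$ is coercive, so a minimizer $\mathbf X$ exists. Let $W=W_0+\sum_jX_j$. Comparison with the zero state gives $N(\mathbf X)\le6\Delta/\varepsilon$ and $\ell(W)\le\inf\ell+\Delta$.

Let $V$ be any matrix. If $\|V\|_F\ge\Delta/\varepsilon$, then $\ell(W)\le\ell(W+V)+\varepsilon\|V\|_F$ at once. Otherwise, apply Lemma C.3 and use $\Psi(\mathbf X)\le\mathbb E\Psi(\mathbf X')$. This gives
$$\ell(W)\le\ell(W+V)+\Big(\frac\varepsilon2+\frac{161\,\Theta\Delta}{\varepsilon k_\star^2}\Big)\|V\|_F\le\ell(W+V)+\varepsilon\|V\|_F .\qquad∎$$

**Proof of Theorem 4.5(b).** We feed the bands of $V$, in order, into a single group. Set
$$Z_{-1}=0,\qquad Z_j=\operatorname{Round}_k(Z_{j-1}+V_j),\qquad Z=Z_{J-1}.$$
By Lemma C.2, $\|Z_{j-1}+V_j\|_*\le3\sum_{i\le j}\|V_i\|_*$. At stage $j$, apply the loss bound of that lemma with $W=W_0+\sum_{i>j}V_i$. Summing over the stages gives
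$$\mathbb E\ell(W_0+Z)-\ell(W_0+V)\le\frac{48\Theta}{k^2}\sum_{i\le j}2^{-(j-i)/2}\big(2^{j/2}\|V_j\|\big)\big(2^{-i/2}\|V_i\|_*\big).$$
For each fixed value of $j-i$, use Cauchy–Schwarz and (12). The right side is at most
$$\frac{48\sqrt2}{1-2^{-1/2}}\cdot\frac{\Theta\|V\|_F^2}{k^2}\le\frac{240\,\Theta\|V\|_F^2}{k^2}.$$

For the lower bound, use the loss of Appendix A.1 with $q=4k$, and let $V$ be $aI_q$ padded with zeros. Then $\ell(W_0+V)=0$. By (7), every $Z$ of rank at most $2k$ has
$$\ell(W_0+Z)\ge\frac{\Theta\|V\|_F^2}{64k^2}.\qquad∎$$
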